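\documentclass[final,3p,times]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\btau}{{\bm{\tau}}}
\newcommand{\bsig}{{\bm{\sigma}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The functional central limit theorem for copula spectral densities:\\ a short proof}
\author{Claude}
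\date{Autonomous unpublished manuscript}

\begin{abstract}
Copula spectral densities describe serial dependence that covariances miss, and together with a parametric bootstrap they can be used to check time series models. This use rests on a functional central limit theorem for triangular arrays due to Birr, Kley and Volgushev, whose proof draws on a long chain of frequency domain lemmas. We give a short, self-contained proof. The estimator is written as a bilinear form in the time domain, and a spanning tree argument shows that its cumulants of order three and higher are polynomially small, uniformly in the quantile levels. Combined with a covariance computation, this one bound gives both asymptotic normality and tightness. The conditions on dependence, kernel and bandwidth are the original ones. We also correct the centering at frequency zero, and we give the exact condition under which the conclusion holds for an index set that is not a Cartesian square.
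\end{abstract}

\end{frontmatter}

\section{Introduction}

Spectral methods that use joint distributions in place of covariances can detect tail dependence and time-irreversibility, and they need no moments. Such methods go back to Hong \cite{hong1999,hong2000}. Spectra based on quantiles were proposed by Li \cite{li2008,li2012} and Hagemann \cite{hagemann}, and Dette et al.\ \cite{dhkv} defined the \emph{copula spectral density}. Kley et al.\ \cite{kvdh} showed that its smoothed rank-based estimator is asymptotically Gaussian as a process indexed by pairs of quantile levels. Barun\'ik and Kley \cite{bk} obtained a multivariate version, and Goto et al.\ \cite{goto} treated integrated spectra. Birr et al.\ \cite[Theorem~3.1]{bkv} extended the result of \cite{kvdh} to triangular arrays and used it to justify bootstrap diagnostics for parametric models.

The proofs of these limit theorems are long. The one in \cite{bkv} follows \cite{kvdh} and works with discrete Fourier transforms. It bounds their cumulants in terms of Dirichlet kernels, counts the solutions of linear congruences among Fourier frequencies, and needs a sixth moment bound for increments that keeps track of interval lengths. Further lemmas control the supremum of the Fourier transforms, the oscillation on small scales and the effect of ranks. Altogether it calls on Lemmas A.2--A.7, Section A.3 and the supplement of \cite{kvdh}, mostly in modified form, and on the proof of Theorem~7.4.3 in Brillinger \cite{brill}. We are not aware of a shorter proof in the literature, even for a single process.

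In this paper we prove the theorem of \cite{bkv} without any of these results. The estimator is a bilinear form in indicators. Its matrix is circulant, with entries of order $1/n$ and absolute row sums of order $\log n/(nb_n)$, where $b_n$ is the bandwidth. The logarithm is harmless, because the theorem assumes that $nb_n$ grows polynomially. Three simplifications follow. First, a cumulant of any order is bounded by summing along a spanning tree, so no frequencies have to be counted. Second, this bound is so small that it can be reused for tightness, and only the \emph{variance} of an increment has to be related to the length of the increment. Third, changing one indicator changes the form by at most one absolute row sum, which takes care of small scales.

The tools themselves are known. Cumulant methods for spectral estimators are classical; see Brillinger and Rosenblatt \cite{br} and Rosenblatt \cite{rosenblatt}, and see \cite{djs} for a survey that covers tree bounds. Goto et al.\ \cite{goto} also rewrite sums of copula periodograms in the time domain. Chaining down to a scale that depends on $n$ is familiar from empirical process theory \cite[Section~22]{billingsley} and is used in \cite{kvdh}. From \cite{kvdh,bkv} we take the idea of treating ranks as a random change of the quantile levels, and that of combining a Lipschitz bound with geometric decay. Our contribution is the way these tools are combined. The only results quoted in the proof of the theorem are the algebraic rules for cumulants, the method of moments and the standard criterion for weak convergence in $\ell^\infty$.

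Section~\ref{sec:method} recalls the estimator and the bootstrap. Section~\ref{sec:results} states the results and explains three points at which the statement in \cite{bkv} has to be corrected. The proofs are in Section~\ref{sec:proofs}; the proof of the theorem, in Section~\ref{sec:proofthm}, can be read on its own.

\section{Description of the setting}\label{sec:method}

\subsection{Copula spectral densities: definition and estimation}

For $\theta\in\Theta\subset\R^d$ let $(X_t^\theta)_{t\in\Z}$ be a strictly stationary process with law $P^\theta$ and continuous marginal distribution function $F^\theta$. Write $C_h^\theta$ for the copula of $(X_h^\theta,X_0^\theta)$. The copula spectral density at $\btau=(\tau_1,\tau_2)\in[0,1]^2$ is
\[
f_\btau^\theta(\omega):=\frac1{2\pi}\sum_{h\in\Z}\gamma_h^\theta(\btau)\ee^{-\ii h\omega},\qquad
\gamma_h^\theta(\btau):=C_h^\theta(\btau)-\tau_1\tau_2 .
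\]
Let $\hat F_n$ be the empirical distribution function of $X_0^\theta,\dots,X_{n-1}^\theta$ and put $\lambda_j:=2\pi j/n$. With $W_n$ as in assumption (W) below, the estimator is
\begin{equation}\label{eq:est}
\hat f_\btau^\theta(\omega):=\frac{2\pi}{n}\sum_{j=1}^{n}W_n(\omega-\lambda_j)\,
\frac{d_{\tau_1}(\lambda_j)\,d_{\tau_2}(-\lambda_j)}{2\pi n},\qquad
d_u(\lambda):=\sum_{t=0}^{n-1}\Ind{\hat F_n(X_t^\theta)\le u}\ee^{-\ii t\lambda}.
\end{equation}

\subsection{Bootstrap tools for model validation}\label{sec:boot}

The two algorithms of \cite{bkv} can be summarized as follows. Fix $\omega$ and a finite set $M\subset[0,1]^2$. Collect in a vector $Y=(Y_i)$ the real and imaginary parts of the estimates \eqref{eq:est} for $\btau\in M$, computed from the data. Leave out the parts that vanish identically, such as the imaginary parts for $\tau_1=\tau_2$. Estimate the parameter by $\hat\theta_n$, draw $R_n$ independent samples of length $n$ from $P^{\hat\theta_n}$, and compute from them the replicates $Y^1,\dots,Y^{R_n}$.

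For $\alpha\in(0,1)$, the \emph{typical region} $\mathcal R_i(\alpha)$ is the closed interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of $Y_i^1,\dots,Y_i^{R_n}$. To aggregate over $M$, fix $\beta\in(0,1)$, let $c_i$ and $\Delta_i$ be the midpoint and half-length of $\mathcal R_i(\beta)$, and set
\[
A(y):=\max_i|y_i-c_i|/\Delta_i,\qquad p_{\min}:=R_n^{-1}\#\{r:A(Y^r)\ge A(Y)\}.
\]

\section{Formal statement of the results}\label{sec:results}

Fix $\theta_0\in\Theta$, $\omega\in\R$ and $\cT\subset[0,1]^2$. The following assumptions are those of \cite{bkv}. In the first two, $\theta$ ranges over the points of $\Theta$ with $\|\theta-\theta_0\|\le\eps$, for some $\eps>0$.

\begin{description}
\item[(LC)] For some $L<\infty$, we have $|C_h^\theta(\btau)-C_h^{\theta_0}(\btau)|\le L\|\theta-\theta_0\|$ for all such $\theta$, all $h\in\Z$ and all $\btau\in\cT$.

\item[(C)] To each $p\in\N$ correspond $K_p<\infty$ and $\rho_p\in(0,1)$ with
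\[
\big|\cum(\Ind{X_{t_1}^\theta\in J_1},\dots,\Ind{X_{t_p}^\theta\in J_p})\big|\le K_p\,\rho_p^{\max_{i,j}|t_i-t_j|}
\]
for all such $\theta$, all intervals $J_i\subset\R$ and all $t_i\in\Z$.

\item[(W)] We have $W_n(x)=b_n^{-1}\sum_{l\in\Z}W((x+2\pi l)/b_n)$, where $W$ is an even real function of bounded variation that vanishes outside $[-\pi,\pi]$ and has integral one. For some $k\in\N$ and $\kappa>0$, the bandwidth satisfies $b_n=o(n^{-1/(2k+1)})$ and $b_nn^{1-\kappa}\to\infty$.
\end{description}

To describe the limit, define for $\bsig=(u_1,v_1)$ and $\btau=(u_2,v_2)$
\[
\Gamma^\theta(\bsig,\btau):=2\pi\int W^2(x)\dd x\,\Big[f^\theta_{(u_1,u_2)}(\omega)f^\theta_{(v_1,v_2)}(-\omega)
+f^\theta_{(u_1,v_2)}(\omega)f^\theta_{(v_1,u_2)}(-\omega)\Ind{\omega\in\pi\Z}\Big].
\]
Let $H_0$ be the tight, centered, complex Gaussian process on $[0,1]^2$ with $\overline{H_0(u,v)}=H_0(v,u)$ and $\E H_0(\bsig)\overline{H_0(\btau)}=\Gamma^{\theta_0}(\bsig,\btau)$. Its existence is a by-product of the proof. Along a sequence $\theta_n\to\theta_0$, this limit can only be expected if the covariances match, that is, if
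\begin{equation}\label{eq:V}
\Gamma^{\theta_n}(\bsig,\btau)\to\Gamma^{\theta_0}(\bsig,\btau)\qquad\text{for all }\bsig,\btau\in\cT\cup\{(v,u):(u,v)\in\cT\}.
\end{equation}

\begin{rem}\label{rem:square}
If $\cT=S^2$ for some $S\subset[0,1]$, then \eqref{eq:V} is automatic. All spectral densities that enter it are then indexed by points of $\cT$, and they converge by (LC), (C) and dominated convergence. This covers $\cT=[0,1]^2$ and the grids used in \cite{bkv}. For other sets \eqref{eq:V} can fail, as the next example shows.
\end{rem}

\begin{ex}\label{ex:counter}
Let $\Theta=\R$, $\theta_0=0$, $c_\theta=\Ind{\theta\ne0}/3$ and $(e_1,e_2,e_3)=(1,-1,0)$. Let $(S_t)$ be the stationary Markov chain on $\{1,2,3\}$ with transition probabilities $1/3+c_\theta e_ie_j/2$. Put $X_t^\theta=(S_t-V_t)/3$, where the $V_t$ are i.i.d.\ uniform on $[0,1]$ and independent of the chain. Take $\btau=(1/3,2/3)$, $\cT=\{\btau\}$ and $\omega=\pi/2$. Then (LC) and (C) hold, but $\Gamma^\theta(\btau,\btau)=\frac{17}{20}\Gamma^{\theta_0}(\btau,\btau)>0$ for every $\theta\neq\theta_0$.
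\end{ex}

The statistical purpose of the limit theorem is the validity of the bootstrap, which is Proposition~3.1 of \cite{bkv}. Let $Z=(Z_i)$ be the vector formed from $H_0$ in the way that $Y$ is formed from the estimator.

\begin{prop}\label{prop:boot}
Let the data have law $P^{\theta_0}$, and suppose that $\hat\theta_n=\theta_0+O_P(n^{-1/2})$, $R_n\to\infty$ and $M\subset\cT$. Assume (LC), (C) and (W). If $\cT$ is not a Cartesian square, assume \eqref{eq:V} for all sequences $\theta_n=\theta_0+O(n^{-1/2})$. Then $P(Y_i\in\mathcal R_i(\alpha))\to1-\alpha$ whenever $Z_i$ has positive variance. If all $Z_i$ have positive variance, then $P(p_{\min}<\alpha)\to\alpha$.
\end{prop}

The proposition follows quickly from the next theorem, whose proof is the subject of this paper.

\begin{thm}\label{thm:main}
Assume (LC), (C) and (W), let $\theta_n=\theta_0+O(n^{-1/2})$, and define
\[
B_n^{(k)}(\btau,\omega):=\sum_{j=2}^k\frac{b_n^j}{j!}\int x^jW(x)\dd x\;(f_\btau^{\theta_0})^{(j)}(\omega)+W_n(\omega)\tau_1\tau_2 .
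\]
If $\cT$ is a Cartesian square, then
\begin{equation}\label{eq:main}
\sqrt{nb_n}\,\Big(\hat f_\btau^{\theta_n}(\omega)-f_\btau^{\theta_0}(\omega)-B_n^{(k)}(\btau,\omega)\Big)_{\btau\in\cT}\leadsto H_0\qquad\text{in }\ell^\infty(\cT).
\end{equation}
For an arbitrary set $\cT$, \eqref{eq:main} holds if and only if \eqref{eq:V} does.
\end{thm}

\begin{rem}
This is Theorem~3.1 of \cite{bkv} (we refer to the arXiv version) with three corrections, none of which can be avoided.
\begin{enumerate}
\item[(a)] The factor $2\pi/n$ in \eqref{eq:est}, which agrees with \cite{kvdh}, is misprinted there as $1/(2\pi n)$. With that factor the estimator would converge to $f^{\theta_0}_\btau(\omega)/(4\pi^2)$.
\item[(b)] For $\omega\notin2\pi\Z$ we have $W_n(\omega)=0$ for large $n$, so our bias term is the printed one. For $\omega\in2\pi\Z$ the printed term is $n\tau_1\tau_2/(2\pi)$. This is too large, since Parseval's identity gives $|\hat f^\theta_\btau(\omega)|\le\sup|W_n|=o(n)$.
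\item[(c)] Condition \eqref{eq:V} is not mentioned there. By Example~\ref{ex:counter} with $\theta_n=1/n$, the conclusion can fail without it. Since the condition is also necessary, Theorem~\ref{thm:main} covers every case in which \eqref{eq:main} is true under the assumptions of \cite{bkv}.
\end{enumerate}
The estimator of \cite{kvdh} omits the summand $j=n$ in \eqref{eq:est}. The same proof applies to it, with the term $W_n(\omega)\tau_1\tau_2$ deleted.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Example~\ref{ex:counter}}

For $h\geq1$ the $h$-step transition probabilities are $1/3+c_\theta^he_ie_j/2$. Hence both laws in the family are exponentially $\alpha$-mixing, and every stationary process with this property satisfies (C) by \cite[Proposition~3.1]{kvdh}. Each $X_t^\theta$ is uniform on $[0,1]$, and almost surely $\Ind{X_t^\theta\le1/3}=\Ind{S_t=1}$ and $\Ind{X_t^\theta\le2/3}=1-\Ind{S_t=3}$. Moreover,
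\[
\Cov(\Ind{S_h=i},\Ind{S_0=j})=c_\theta^{|h|}e_ie_j/6,\qquad h\ne0 .
\]
As $e_3=0$, the values $C_h^\theta(\btau)$ do not depend on $\theta$, which gives (LC), and $2\pi f^\theta_{(2/3,2/3)}\equiv2/9$. On the other hand, $2\pi f^\theta_{(1/3,1/3)}(\pi/2)=\frac29+\frac13\sum_{j\ge1}(-c_\theta^2)^j$ equals $20/90$ for $\theta=0$ and $17/90$ otherwise. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:boot}}

The events in question do not change if $Y$ and all $Y^r$ are centered and scaled as in \eqref{eq:main}, so we assume that this has been done. Let $\mu_n^\theta$ be the law of $Y$ under $P^\theta$, and let $\mu$ be the law of $Z$. Theorem~\ref{thm:main} applies to every sequence $\theta_n=\theta_0+O(n^{-1/2})$. Thus, for each $c$, we have $\mu_n^\theta\to\mu$ in the Prokhorov metric uniformly over $\|\theta-\theta_0\|\le cn^{-1/2}$. It follows that $\mu_n^{\hat\theta_n}\to\mu$ in probability. Applying Chebyshev's inequality to bounded continuous test functions, conditionally on the data, we see that the empirical law of $Y^1,\dots,Y^{R_n}$ also tends weakly to $\mu$ in probability.

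If $Z_i$ has positive variance, the empirical quantiles of the $Y_i^r$ therefore converge in probability to the quantiles of $Z_i$. Since $Y\leadsto Z$, Slutsky's lemma gives the first claim. If all variances are positive, then $c_i\to0$ and $\Delta_i\to\Delta_i^0>0$ in probability. So $A$ tends to $A_0(y):=\max_i|y_i|/\Delta_i^0$ locally uniformly in probability, and $A(Y)\leadsto A_0(Z)$. The distribution function $\Psi$ of $A_0(Z)$ is continuous, and hence the empirical distribution function of the $A(Y^r)$ tends to $\Psi$ uniformly in probability. We conclude that $p_{\min}=1-\Psi(A(Y))+o_P(1)$ is asymptotically uniform on $[0,1]$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofthm}

Write $b=b_n$ and $m=nb_n$. We take $n$ so large that $\|\theta_n-\theta_0\|\le\eps$ and
\begin{equation}\label{eq:m}
n^\kappa\le m\le n^{1-1/(2k+1)} .
\end{equation}
In particular $b<1$ and $\kappa<1$. Constants $C$, and those implied by $O(\cdot)$, never depend on $n$, on lags, on intervals or on quantile levels. They may depend on the orders $p$ and exponents $\eta$ below.

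Put $w_j:=W_n(\omega-\lambda_j)$ for $j\notin n\Z$ and $w_j:=0$ for $j\in n\Z$, and define
\[
a_h:=\frac1{n^2}\sum_{j=0}^{n-1}w_j\ee^{-\ii h\lambda_j},\qquad h\in\Z .
\]
This sequence has period $n$ and satisfies $a_{-h}=\overline{a_h}$. It sums to zero over a period, because $w_0=0$. The variables $U_t:=F^{\theta_n}(X_t^{\theta_n})$ are uniform on $[0,1]$. For intervals $J,J'\subset[0,1]$ let $\xi_t(J):=\Ind{U_t\in J}-|J|$ and $\gamma_h(J,J'):=\E\,\xi_h(J)\xi_0(J')$, and set
\[
Q_n(J,J'):=\sum_{s,t=0}^{n-1}a_{s-t}\Ind{U_s\in J}\Ind{U_t\in J'}=\sum_{s,t=0}^{n-1}a_{s-t}\,\xi_s(J)\xi_t(J'),
\]
\[
q_n:=\E Q_n,\qquad H_n:=\sqrt m\,(Q_n-q_n).
\]
Note that $\overline{H_n(J,J')}=H_n(J',J)$. As an argument of these functions, a point $\btau$ stands for the pair $([0,\tau_1],[0,\tau_2])$. We shall prove four claims.

\begin{description}
\item[(i)] For $\bsig,\btau\in[0,1]^2$ we have $\E H_n(\bsig)\overline{H_n(\btau)}=\Gamma^{\theta_n}(\bsig,\btau)+o(1)$. All joint cumulants of $H_n$ of order at least three tend to zero.
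\item[(ii)] $\displaystyle\lim_{\ell\to\infty}\limsup_{n\to\infty}\E\sup_{\|\bsig-\btau\|_\infty\le2^{-\ell}}|H_n(\bsig)-H_n(\btau)|=0$.
\item[(iii)] There is a random map $\btau\mapsto\hat\btau$ of $[0,1]^2$ into itself such that $\sup_\btau\|\hat\btau-\btau\|_\infty=O_P(n^{\eta-1/2})$ for every $\eta>0$ and, uniformly in $\btau$,
\[
\hat f_\btau^{\theta_n}(\omega)=Q_n(\hat\btau)+W_n(\omega)\tau_1\tau_2+o_P(m^{-1/2}).
\]
\item[(iv)] Uniformly in $\btau\in\cT$,
\[
q_n(\hat\btau)+W_n(\omega)\tau_1\tau_2=f_\btau^{\theta_0}(\omega)+B_n^{(k)}(\btau,\omega)+o_P(m^{-1/2}).
\]
\end{description}

These claims imply the theorem. By (iii) and (iv), the process in \eqref{eq:main} is $H_n(\hat\btau)+o_P(1)$ uniformly on $\cT$, and by (ii) this is $H_n(\btau)+o_P(1)$. If \eqref{eq:V} holds, then (i) and the method of moments show that the finite-dimensional distributions of $H_n$ on $\cT$ converge to those of $H_0$. On a totally bounded index set, such convergence and asymptotic equicontinuity in probability imply weak convergence in $\ell^\infty$ to a tight limit \cite[Theorems~1.5.4 and~1.5.7]{vw}. So (ii) yields \eqref{eq:main}. Conversely, the fourth moments of $H_n(\btau)$ are bounded by (i). Hence \eqref{eq:main} forces the second moments of $H_n$ to converge to those of $H_0$, which gives \eqref{eq:V}. Cartesian squares are covered by Remark~\ref{rem:square}.

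\subsubsection{Preliminary bounds}

\emph{The coefficients.} Over one period, at most $m+1$ of the $w_j$ are non-zero, and both $\max|w_j|$ and $\sum|w_j-w_{j-1}|$ are at most $C/b$. Thus $|a_h|\le C/n$. Summation by parts gives $|1-\ee^{-\ii\lambda_h}|\,|a_h|\le C/(n^2b)$, so that $|a_h|\le C/(m|h|)$ for $1\le|h|\le n/2$. Using Parseval's identity for the last bound, we obtain
\begin{equation}\label{eq:a}
\|a\|_\infty:=\max_h|a_h|\le\frac Cn,\qquad
\|a\|_1:=\sum_{h=0}^{n-1}|a_h|\le\frac{C\log n}{m},\qquad
\sum_{h=0}^{n-1}|a_h|^2\le\frac C{nm}.
\end{equation}
Further, for $r=1,2$ and $h\in\Z$,
\begin{equation}\label{eq:riemann}
\frac{2\pi}m\sum_{j=0}^{n-1}(bw_j)^r\ee^{-\ii h\lambda_j}=\int W^r(x)\,\ee^{-\ii h(\omega+bx)}\dd x+O\Big(\frac{1+|h|}m\Big).
\end{equation}
Indeed, the left side is a Riemann sum of mesh $2\pi/m$ for the integral, with at most one term left out, and the integrand has total variation $O(1+|h|)$.

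\medskip
\emph{The indicators.} Let $p\ge2$. The cumulant of $\Ind{U_{t_1}\in J_1},\dots,\Ind{U_{t_p}\in J_p}$ obeys the bound in (C), because preimages of intervals under $F^{\theta_n}$ are intervals. It is also $O(\min_i|J_i|)$, because for each $i$ every product in its expansion into moments has a factor that is at most $|J_i|$. Since $\min(x,y)\le x^{1-\eta}y^\eta$, we get for every $\eta\in(0,1)$
\begin{equation}\label{eq:sum}
\sum_{h_2,\dots,h_p\in\Z}\big|\cum\big(\xi_0(J_1),\xi_{h_2}(J_2),\dots,\xi_{h_p}(J_p)\big)\big|\le C\min_i|J_i|^{1-\eta}.
\end{equation}

\medskip
\emph{Maxima.} We pass from cumulants to maxima by the following standard observation.

\begin{lemma}\label{lem:max}
Let $p$ be even and let $\zeta_1,\dots,\zeta_N$ be bounded, centered, complex random variables. Suppose that, for each $i$ and $2\le r\le p$, all joint cumulants of order $r$ of $\zeta_i$ and $\overline{\zeta_i}$ have modulus at most $z^r$. Then $\E\max_i|\zeta_i|\le pN^{1/p}z$.
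\end{lemma}

\begin{proof}
The moment $\E|\zeta_i|^p$ is a sum of products of cumulants, one for each partition of $\{1,\dots,p\}$. There are at most $p^p$ partitions, and each product has modulus at most $z^p$. Now use $(\E\max_i|\zeta_i|)^p\le\sum_i\E|\zeta_i|^p$.
\end{proof}

Let $\ell_n:=\lceil\log_2n\rceil$, and call the intervals $((i-1)2^{-\ell_n},i2^{-\ell_n}]$, $1\le i\le2^{\ell_n}$, \emph{cells}. Let $N_n$ be the largest number of the points $U_0,\dots,U_{n-1}$ that lie in one cell. Let $G_n$ be the empirical distribution function of these points, and put $D_n:=\sup_{u\in[0,1]}|G_n(u)-u|$. By \eqref{eq:sum}, the cumulants of $\sum_{t=0}^{n-1}\xi_t(J)$ are $O(n|J|^{1-\eta})$, so these sums satisfy the hypothesis of Lemma~\ref{lem:max} with $z=C(1+n|J|^{1-\eta})^{1/2}$. Letting $J$ run through the cells gives $\E N_n\le1+Cn^{1/p+\eta/2}$. Letting $J$ run through the intervals $[0,i2^{-\ell_n}]$ gives, by monotonicity of $G_n$, the bound $\E D_n\le n^{-1}+Cn^{1/p-1/2}$. As $p$ can be arbitrarily large,
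\begin{equation}\label{eq:count}
\E N_n=O(n^\eta),\qquad\E D_n=O(n^{\eta-1/2})\qquad\text{for every }\eta>0 .
\end{equation}

\subsubsection{Cumulants and the proof of (i)}

To a partition $\mathcal P$ of $\{1,\dots,2p\}$ attach a multigraph. Its vertices are the blocks of $\mathcal P$, and for $i=1,\dots,p$ one edge joins the block of $2i-1$ to the block of $2i$; loops are allowed. The product rule for cumulants \cite[Theorem~2.3.2]{brill} states that $\cum(\zeta_1\zeta_2,\dots,\zeta_{2p-1}\zeta_{2p})$ is the sum of $\prod_{\nu\in\mathcal P}\cum(\zeta_l:l\in\nu)$ over all $\mathcal P$ whose graph is connected. Hence the joint cumulant of $Q_n(J_1,J_2),\dots,Q_n(J_{2p-1},J_{2p})$ is the sum over these $\mathcal P$ of
\begin{equation}\label{eq:diagram}
\sum_{t_1,\dots,t_{2p}=0}^{n-1}\ \prod_{i=1}^pa_{t_{2i-1}-t_{2i}}\prod_{\nu\in\mathcal P}\cum\big(\xi_{t_l}(J_l):l\in\nu\big).
\end{equation}
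The $\xi_t$ are centered, so only partitions without singletons contribute. These have $v\le p$ blocks.

\medskip
\emph{Orders $p\ge3$.} In each block choose one of the times $t_l$ as a base time, and fix the differences between the other times of the block and the base time. By stationarity this fixes the cumulants in \eqref{eq:diagram}. To sum $\prod_i|a_{t_{2i-1}-t_{2i}}|$ over the $v$ base times, choose a spanning tree, and bound the factors of the $p-v+1$ edges outside the tree by $\|a\|_\infty$. Then remove leaves one at a time. Summing over the base time of a leaf contributes at most $\|a\|_1$, and the last vertex contributes $n$. The result is at most
\[
n\,\|a\|_\infty^{p-v+1}\|a\|_1^{v-1}\le n\,\|a\|_\infty\|a\|_1^{p-1}\le C\Big(\frac{\log n}m\Big)^{p-1}.
\]
The remaining sum of the cumulants over the differences is bounded, by \eqref{eq:sum}. Put $\delta:=\kappa/7$. Since $1-p/2\le-p/6$ and $m\ge n^\kappa$, we arrive at the central estimate: for all intervals $J_1,\dots,J_{2p}$,
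\begin{equation}\label{eq:key}
\big|\cum\big(H_n(J_1,J_2),\dots,H_n(J_{2p-1},J_{2p})\big)\big|\le Cm^{1-p/2}(\log n)^{p-1}\le Cn^{-\delta p},\qquad p\ge3 .
\end{equation}

\medskip
\emph{Order two.} Three partitions contribute. By \eqref{eq:a} and \eqref{eq:sum}, the one with a single block adds at most $Cmn\|a\|_\infty^2\min_i|J_i|^{1/2}\le Cb\min_i|J_i|^{1/2}$ to the covariance. The other two are pairings, and so
\begin{multline}\label{eq:cov}
\E H_n(J_1,J_2)\overline{H_n(J_3,J_4)}=\sum_{g,h\in\Z}\Big[\gamma_g(J_1,J_3)\gamma_h(J_2,J_4)V_n^+(g,h)\\
+\gamma_g(J_1,J_4)\gamma_h(J_2,J_3)V_n^-(g,h)\Big]+O\big(b\min_i|J_i|^{1/2}\big).
\end{multline}
Here $V_n^\pm(g,h):=m\sum a_{s-t+g-h}\,\overline{a_{\pm(s-t)}}$, the sum being over the $(s,t)$ for which $s$, $t$, $s+g$ and $t+h$ lie in $\{0,\dots,n-1\}$. By the Cauchy--Schwarz inequality and \eqref{eq:a}, the absolute values of the terms in any row or column of the square $\{0,\dots,n-1\}^2$, including the factor $m$, add up to at most $C/n$. Thus $|V_n^\pm|\le C$, and \eqref{eq:cov} and \eqref{eq:sum} give
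\begin{equation}\label{eq:var}
\E|H_n(J,J')|^2\le C\min(|J|,|J'|)^{1/2}.
\end{equation}
The sum defining $V_n^\pm(g,h)$ misses at most $|g|$ rows and $|h|$ columns of the square. Restoring them and inserting the definition of $a$, we find for fixed $g$ and $h$
\[
V_n^\pm(g,h)=\frac bn\sum_{j=0}^{n-1}w_jw_{\pm j}\,\ee^{-\ii(g-h)\lambda_j}+o(1).
\]
By \eqref{eq:riemann} with $r=2$, it follows that $V_n^+(g,h)\to(2\pi)^{-1}\ee^{-\ii(g-h)\omega}\int W^2$. If $\omega\in\pi\Z$, then $w_{-j}=w_j$, and $V_n^-$ has the same limit. Otherwise $w_jw_{-j}=0$ for all $j$ once $n$ is large, and $V_n^-\to0$. As $|\gamma_h|\le K_2\rho_2^{|h|}$ for all $n$, dominated convergence shows that replacing $V_n^\pm$ by these limits changes \eqref{eq:cov} by $o(1)$. For $(J_1,J_2)=\bsig$ and $(J_3,J_4)=\btau$, the series then equals $\Gamma^{\theta_n}(\bsig,\btau)$. Together with \eqref{eq:key}, this proves (i). \hfill$\Box$

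\subsubsection{Proof of (ii)}

For $\ell\le\ell_n$ let $\Omega_\ell$ be the maximum of $|H_n(\bsig)-H_n(\btau)|$ over the $O(4^\ell)$ pairs of points of $2^{-\ell}\Z^2\cap[0,1]^2$ with $\|\bsig-\btau\|_\infty\le2^{-\ell}$. Since $H_n$ is additive in each interval, such a difference is a sum of two terms $\pm H_n(J,J')$ with $\min(|J|,|J'|)\le2^{-\ell}$. By \eqref{eq:var} and \eqref{eq:key}, Lemma~\ref{lem:max} applies to these terms with $z=C(2^{-\ell/4}+n^{-\delta})$. We have $z\le C2^{-\delta\ell}$, because $\delta<1/4$ and $2^\ell\le2n$. Choosing an even $p\ge4/\delta$, we obtain
\[
\E\Omega_\ell\le C\,4^{\ell/p}2^{-\delta\ell}\le C\,2^{-\delta\ell/2},\qquad\ell\le\ell_n .
\]

Let $\btau^{(\ell)}$ be $\btau$ with both coordinates rounded down to multiples of $2^{-\ell}$. Passing from $\btau$ to $\btau^{(\ell_n)}$ changes at most $N_n$ indicators in each argument of $Q_n$, and each change alters $Q_n$ by at most $\|a\|_1$. Therefore
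\[
\sup_\btau|H_n(\btau)-H_n(\btau^{(\ell_n)})|\le2\sqrt m\,\|a\|_1(N_n+\E N_n).
\]
By \eqref{eq:m}, \eqref{eq:a} and \eqref{eq:count}, the right side has expectation $O(n^{\eta-\kappa/2}\log n)$, which is $o(1)$ for small $\eta$.

Now let $\|\bsig-\btau\|_\infty\le2^{-\ell}$. Then $|H_n(\bsig^{(\ell)})-H_n(\btau^{(\ell)})|\le\Omega_\ell$. Also $|H_n(\btau^{(j)})-H_n(\btau^{(j-1)})|\le\Omega_j$ for $\ell<j\le\ell_n$, and likewise for $\bsig$. The expectation in (ii) is thus at most $2\sum_{j=\ell}^{\ell_n}\E\Omega_j+o(1)\le C2^{-\delta\ell/2}+o(1)$, with $C$ independent of $\ell$. \hfill$\Box$

\subsubsection{Proof of (iii)}

Almost surely, all $U_t$ are positive and $X_t^{\theta_n}$ is the $U_t$-quantile of $F^{\theta_n}$. On this event $\hat F_n(X_t^{\theta_n})=G_n(U_t)$. For $u\in[0,1]$ define
\[
\hat u:=\max\big(\{0,\,u-D_n\}\cup\{U_t:0\le t<n,\ G_n(U_t)\le u\}\big).
\]
The definition of $D_n$ gives $|\hat u-u|\le D_n$ and $G_n(\hat u)\le u$. Hence $G_n(U_t)\le u$ if and only if $U_t\le\hat u$, whether or not there are ties. Put $\hat\btau:=(\hat\tau_1,\hat\tau_2)$. The bound on $\hat\btau-\btau$ follows from \eqref{eq:count}, and the summands $j=1,\dots,n-1$ in \eqref{eq:est} add up to exactly $Q_n(\hat\btau)$.

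The summand $j=n$ is $W_n(\omega)G_n(\hat\tau_1)G_n(\hat\tau_2)$. Now $G_n(\hat u)$ is the largest value of $G_n$ that does not exceed $u$, and the jumps of $G_n$ are at most $N_n/n$. So this summand differs from $W_n(\omega)\tau_1\tau_2$ by at most $CN_n/m$, which is $o_P(m^{-1/2})$ by \eqref{eq:m} and \eqref{eq:count}. \hfill$\Box$

\subsubsection{Proof of (iv)}

We have $q_n(\btau)=\sum_{h\in\Z}\max(n-|h|,0)\,a_h\gamma_h^{\theta_n}(\btau)$. The coefficient of $\gamma_h^{\theta_n}(\btau)$ is $na_h+O(|h|/n)$, and $2\pi na_h$ is the left side of \eqref{eq:riemann} for $r=1$. Since $\sum_h(1+|h|)|\gamma_h^{\theta_n}(\btau)|\le C$, it follows that
\begin{equation}\label{eq:mean}
q_n(\btau)=\int W(x)f_\btau^{\theta_n}(\omega+bx)\dd x+O(1/m)\qquad\text{uniformly in }\btau\in[0,1]^2 .
\end{equation}

We replace $(\hat\btau,\theta_n)$ by $(\btau,\theta_0)$ in a single step. Let $\epsilon_n:=4D_n+L\|\theta_n-\theta_0\|$. Copulas are $1$-Lipschitz in each argument, so (LC) and (C) give, for $\btau\in\cT$,
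\[
|\gamma_h^{\theta_n}(\hat\btau)-\gamma_h^{\theta_0}(\btau)|\le\min\big(\epsilon_n,\,2K_2\rho_2^{|h|}\big)\le C\epsilon_n^{1-\eta}\rho_2^{\eta|h|}.
\]
Summing over $h$ and using \eqref{eq:count}, we get
\[
\sup_{\btau\in\cT}\sup_{\lambda\in\R}|f_{\hat\btau}^{\theta_n}(\lambda)-f_\btau^{\theta_0}(\lambda)|\le C\epsilon_n^{1-\eta}=O_P(n^{2\eta-1/2}).
\]
For small $\eta$ this is $o_P(m^{-1/2})$, by the upper bound in \eqref{eq:m}. Hence \eqref{eq:mean} yields
\[
q_n(\hat\btau)=\int W(x)f_\btau^{\theta_0}(\omega+bx)\dd x+o_P(m^{-1/2})\qquad\text{uniformly in }\btau\in\cT .
\]
Finally, expand $f_\btau^{\theta_0}$ around $\omega$ to order $k$. The linear term integrates to zero, because $W$ is even. By (C), the derivative of order $k+1$ is bounded uniformly in $\btau$, so the remainder is $O(b^{k+1})$. This is $o(m^{-1/2})$, since $nb^{2k+1}\to0$. Claim (iv) follows, and the proof of Theorem~\ref{thm:main} is complete. \hfill$\Box$

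\end{document}
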